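# Latent prediction learns arbitrarily deep circuits of shared features: A spectral threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Many self-supervised networks learn by predicting their own representation of a second view or of a masked region. Korchinski, Favero and Wyart showed that this strategy recovers a random tree grammar from a number of sentences that barely depends on its depth. Is this a property of trees, or a general principle? We replace the grammar by an unknown Boolean circuit with gates of bounded degree, with any depth, any wiring and any input distribution. We assume that every gate is shared between two views, in a quantitative sense, and that the eigenvalues of the view-to-view operator decay as $j^{-p}$. For every fixed $p>1$, we prove that a stack of spectral latent-prediction modules makes all gates linearly readable. Samples and time are polynomial in the input length, the depth and the parameters of the assumptions, with no further dependence on the number of gates. The exponent is sharp: at $p=1$, every learner needs exponentially many samples or features on some exponentially wide circuits. A second guarantee covers masked regions of a single input, provided the regions have bounded dependence and their latents predict each other linearly and invertibly. Finally, in an oracle model of prediction, tokens and all other fixed targets can require resources exponential in the input length on data where latent prediction is polynomial.

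## 1 Introduction

BYOL [3], data2vec [4] and JEPA [5] train an encoder against targets that the encoder itself produces. The hope is that learning feeds on itself, as simple features become targets that reveal more abstract ones.

Korchinski, Favero and Wyart [1] made this precise for the Random Hierarchy Model (RHM) [2], a grammar on a fixed tree of depth $L$ with $v$ symbols per level and $m$ rules per symbol. Under balance, separation and clustering assumptions, they recover the hierarchy from $\widetilde O(vm^3)$ sentences. The corresponding scale for token-level training is $vm^{L+1}$.

The tree limits this result in two ways. First, the learner is told which latents combine, which excludes variable parses, recursion and context dependence. Second, the depth is logarithmic in the number $n$ of tokens, so a gain exponential in $L$ is only polynomial in $n$.

Removing the tree exposes a difficulty. The algorithm of [1] recovers each level *exactly*, by clustering a short list of tuples. In general, a latent predictor only finds an approximate subspace, in which the useful latents are mixed with each other and with many weakly predictable features. Nothing tells it which directions to round. Its errors then enter both the inputs and the targets of the next level. If they grow by even a constant factor per level, learning stops at logarithmic depth.

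We show that this growth can be prevented, and we identify the spectral exponent at which that stops being possible. There are three results.

1. **Circuits of any depth from related views** (Section 3)**.** Suppose that the gates have bounded degree and are shared between views, and that the spectrum decays as $j^{-p}$ with $p>1$. Then latent prediction learns every gate at a cost polynomial in the depth. At $p=1$, with circuit size unrestricted, the worst-case cost is exponential in the depth for every algorithm.
2. **Circuits of any depth from masked regions** (Section 4)**.** A polynomial guarantee also holds for paired regions of one input. It requires a bounded density ratio between the regions and invertible linear prediction between their latents. It requires no rank assumption and no tree.
3. **An exponential gap with token targets** (Section 5)**.** Consider learners that access the second view by regressing chosen targets to a given accuracy. On an explicit family covered by both guarantees, fixed targets cost $2^{\Omega(n)}$, and polynomial cost requires $\Omega(L)$ rounds of new targets.

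*Under these conditions, it is enough that each step of a computation leaves a trace in the other view. The computation need not be shallow, random or tree-shaped.*

**Related work.** Results on hierarchical generative models [1, 2, 12, 13, 14] concern trees of logarithmic depth. Polynomial depth was reached with supervision. Rivest and Sloan [7] use a teacher who labels each intermediate concept. Daniely [6] proves that layerwise SGD on residual networks learns an unknown hierarchy of labels, when each example carries all of its labels. In both works, the labels correct each latent individually. Our learner sees no labels and never identifies an individual gate.

General theories of self-supervised learning [8, 9, 10] show that an encoder with near-optimal loss is useful downstream. They do not show how to find one efficiently when the useful features are deep. Our sharing condition is membership in a ball of the Hilbert space studied by Zhai et al. [10], and our theorem supplies an efficient algorithm for circuits built inside that ball. We know of no earlier polynomial-time guarantee for latent prediction on general circuits of polynomial depth. Appendix A credits the tools we use.

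## 2 Preliminaries

**Circuits.** An input is a string $x\in\{0,1\}^n$ with an arbitrary law $\mu$. Larger alphabets are one-hot encoded, and all functions are considered on the support of $\mu$. We write $\langle f,g\rangle=\mathbb E_\mu[fg]$ and $\|f\|_2^2=\langle f,f\rangle$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$.

Fix a degree $k$ and a bound $B\ge1$. For a set $\mathcal H$ of $\{0,1\}$-valued functions, let

$$
\mathrm{Poly}(\mathcal H)=\Big\{\sum_i c_i\prod_{h\in S_i}h\;:\;S_i\subseteq\mathcal H,\ \#S_i\le k,\ \sum_i|c_i|\le B\Big\}.
$$

The empty product is $1$. A *gate* over $\mathcal H$ is a $\{0,1\}$-valued member of this set. Taking $B=3^k$ allows every Boolean function of $k$ inputs.

**Related views.** Two views $x,x'$ are independent and identically distributed given a hidden source $z$, and each has marginal $\mu$. The *view operator* is

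$$
Tf(x)=\mathbb E[f(x')\mid x].
$$

It is self-adjoint and positive semidefinite, since $\langle f,Tf\rangle=\mathbb E\big(\mathbb E[f(x)\mid z]\big)^2$. Its eigenvalues are $1=t_1\ge t_2\ge\cdots$. The views have *decay $(p,D)$* if $t_j\le Dj^{-p}$ for all $j$. The rank of $T$ may be exponential in $n$.

**Shared features.** For $0<\gamma\le1$, a function $g$ is *$\gamma$-shared* if

$$
\mathbb E[f(x)f(x')]\ \ge\ \gamma\,\langle f,g\rangle^2\qquad\text{for every } f. \tag{1}
$$

Thus any feature correlated with $g$ is correlated across views. By Cauchy–Schwarz, (1) holds whenever $g(x)=\mathbb E[\psi(z)\mid x]$ with $\mathbb E\psi^2\le1/\gamma$.

Let $\mathcal H_0=\{x_1,\dots,x_n\}$ and

$$
\mathcal H_{\ell+1}=\mathcal H_0\cup\{\gamma\text{-shared gates over }\mathcal H_\ell\}.
$$

These sets increase with $\ell$. The set $\mathcal H_L$ contains every gate of every depth-$L$ circuit whose gates are all $\gamma$-shared. It may be exponentially large.

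**Measuring a representation.** For a linear space $\mathcal W$ of functions with orthogonal projection $\Pi_{\mathcal W}$, the *score* of a Boolean function $g$ is $\|\Pi_{\mathcal W}(-1)^g\|_2^2\in[0,1]$. Running times are in the real-arithmetic model, with eigendecomposition at polynomial cost.

## 3 Recovering a deep circuit from related views

**Filtered latent prediction (FLP).** The algorithm maintains an encoder $\Phi_\ell$ and a set $A_\ell$ of inputs on which the encoder is trusted. Initially $\Phi_0$ lists the constant $1$ and the tokens, and every input is trusted. Each level performs four steps on a fresh batch of pairs.

1. *Expand.* Form $\Psi=\mathbf 1_{A_\ell}\Phi_\ell^{\otimes d}$, for a constant degree $d$.
2. *Whiten.* Normalize $\Psi$ by its empirical second-moment matrix $\widehat\Sigma$, with ridge $\lambda$.
3. *Predict.* Keep the $r$ directions that agree best between the two views.
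4. *Filter.* Stop trusting inputs whose whitened activations are unusually large.

Steps 2 and 3 solve the latent-prediction problem

$$
\min_U\ \tfrac12\widehat{\mathbb E}\,|U\Psi(x)-U\Psi(x')|^2+\lambda\|U\|_F^2
\quad\text{subject to}\quad U(\widehat\Sigma+\lambda I)U^\top=I_r .
$$

The stack is a regularized and filtered form of hierarchical slow feature analysis [11]. Appendix B.1 gives it in full.

**Theoretical sample complexity.**

**Theorem 1 (Recovery at any depth).** *Fix $p>1$ and $k\ge1$. There is a constant $C=C(p,k)$ with the following property. Suppose the views have decay $(p,D)$, and let $\varepsilon,\delta\in(0,1)$. Given the parameters $n,L,B,D,\gamma,\varepsilon,\delta$, FLP uses at most*

$$
P=\Big(\frac{2nLBD}{\gamma\varepsilon}\Big)^{C}\log\frac2\delta
$$

*unlabeled pairs, and its width and running time are polynomial in $P$. With probability at least $1-\delta$, we have $\mu(A_L)\ge1-\varepsilon$, and every $g\in\mathcal H_L$ has a vector $w_g$ with $|w_g|^2\le 3D/\gamma$ and*

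$$
|g(x)-w_g\cdot\Phi_L(x)|\le\varepsilon\qquad\text{for all }x\in A_L .
$$

One encoder and one trusted set serve all circuits at once. For $\varepsilon<1/2$, every gate is a halfspace on $A_L$, so a linear probe learns it from polynomially many labels. In the span of the coordinates of $\mathbf 1_{A_L}\Phi_L$, every gate has score at least $1-\varepsilon-4\varepsilon^2$.

**Why errors do not accumulate.** Suppose every gate learned so far is represented with pointwise error $\eta$ on the trusted set. The learner cannot round these gates, because it does not know their directions. But the expansion contains a polynomially rounded version of *every* direction. It therefore represents the next gates with error of order $\eta^q$, where $q$ grows with $d$.

The spectral step controls errors only in mean square. Filtering restores pointwise control, at the cost of a factor $\eta^{-q(1-\beta)}$, where $\beta=(p-1)/(p+3)$. This exponent $\beta$ is positive exactly when $p>1$. Choosing $q\ge2/\beta$ leaves an error $K\eta^2$, where $K$ does not depend on $\eta$. The error then returns below $\eta$ at every level. Only the mass of the discarded inputs accumulates, and it does so additively.

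**Views that share one concept.** The following variant of the latent-class model of [8] satisfies both assumptions for every $\mu$. Let $c_1,c_2,\dots$ be arbitrary functions of $x$, called concepts, each with at most $v$ values. Draw an index $i$ with probability $\pi_i$, draw $x\sim\mu$, and draw $x'\sim\mu$ conditioned on $c_i(x')=c_i(x)$. The learner sees neither $i$ nor the common value.

**Corollary 2.** *Suppose $\pi_i\le D_0\,i^{-p}$ with $p>1$. Then Theorem 1 applies with $D=(4v)^p\max\{1,D_0/(p-1)\}$. It recovers every depth-$L$ circuit in which each gate is a function of some concept with $\pi_i\ge\gamma$. The rarer concepts may be arbitrarily hard to compute.*

*General circuits.* Take the concepts to be the gates of any polynomial-size circuit of bounded fan-in, with equal frequencies. Pairs that agree on one undisclosed gate, together with labels for a linear probe, then suffice to learn its output in polynomial time. If pseudorandom functions exist [23], labeled examples alone do not.

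*Parsers.* Take any context-free grammar in Chomsky normal form, possibly recursive and ambiguous, and any distribution on strings of a given length. For each nonterminal and span, let the concept be the first pair (rule, split point) that derives the span, or "none". Give these concepts equal frequencies.

The indicator $o_t$ that one of the first $t$ pairs succeeds is a function of this concept. It satisfies $o_t=o_{t-1}+(1-o_{t-1})gg'$, where $g,g'$ are the chart entries of the two subspans. For spans of length one, $gg'$ is replaced by a token. This is a circuit of polynomial depth with $k=B=3$. Hence the entire parsing chart is learned in polynomial time from pairs of sentences that share one construction.

**The exponent is sharp.**

**Theorem 3 (Failure at $p=1$).** *Let $n\ge2$, $L=2n-1$, $k=B=2$ and $\gamma=1/2$. There is a random pair distribution, always with decay $(1,2)$, and an associated gate $g\in\mathcal H_L$, such that the following holds. If any learner sees $P$ pairs and outputs a space of dimension at most $W$, the expected score of $g$ is at most*

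$$
(2P+W)\,2^{-(L-1)/2}.
$$

The proof is in Appendix D.1. At $p=1$ there is room for $2^t$ shared features of probability about $2^{-t}$, at every scale $t$. An exponentially wide circuit can then pass through features that are individually too rare to observe. Theorem 1 shows that any faster power law rules this out.

## 4 Latent prediction between masked regions

We now turn to the setting of [1], where the input and the target are different parts of one datum. They may have different distributions and different latents.

**Matched latents.** The learner is given a list of $J$ regions $V\subseteq\{1,\dots,n\}$, grouped into pairs $(V,V')$. A set may be listed more than once. We assume *bounded dependence*: for every pair,

$$
\mu(x_V,x_{V'})\le D\,\mu(x_V)\,\mu(x_{V'}). \tag{2}
$$

Let $G(x_V)$ and $G'(x_{V'})$ be Boolean row vectors of equal length at most $v$. They are *$\gamma$-matched* if

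$$
\mathbb E[G'\mid x_V]=GQ,\qquad \mathbb E[G\mid x_{V'}]=G'Q' \tag{3}
$$

for square matrices $Q,Q'$ whose singular values are all at least $\gamma$. For one-hot latents, (3) says that synonyms have the same context vector and that the context vectors of different symbols are linearly independent. A pair of regions may carry many matched vectors, and these need not explain all the dependence between the regions.

Let $\mathcal H_0(V)$ be the tokens in $V$. Let $\mathcal H_{\ell+1}(V)$ consist of these tokens and the entries of every vector $G(x_U)$, over listed regions $U\subseteq V$, such that:

- $G$ is $\gamma$-matched to some $G'(x_{U'})$;
- the entries of $G$ are gates over $\mathcal H_\ell(U)$;
- the entries of $G'$ are gates over $\mathcal H_\ell(U')$.

**Results.** Masked FLP keeps one encoder per region and replaces the eigendecomposition by a singular value decomposition. It is given in Appendix C.1.

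**Theorem 4 (Recovery from masked regions).** *Fix $k$ and assume (2). Masked FLP uses a number of unlabeled inputs, a width and a running time polynomial in $n,J,v,L,B,D,1/\gamma,1/\varepsilon$ and $\log(1/\delta)$. With probability at least $1-\delta$, it returns a set $A$ with $\mu(A)\ge1-\varepsilon$ and encoders $\Phi_L^V$ with the following property. Every $g\in\mathcal H_L(V)$ has a vector $w_g$ with $|w_g|\le1$ and $|g-w_g\cdot\Phi^V_L|\le\varepsilon$ on $A$.*

This covers unambiguous grammars on a fixed $s$-ary tree, including those with nonuniform and position-dependent rules. Pair each block with a sibling block, and suppose that the joint probability matrix of their symbols has smallest singular value at least $\gamma$. Every symbol then has probability at least $\gamma$. The Markov property gives (2) with $D=1/\gamma$, and it also gives (3). With at most $m$ rules per symbol, we may take $k=s$ and $B=m$.

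On the RHM itself, the bound of [1] is much smaller than ours. Theorem 4, however, also applies when there are just two regions, each hiding its own circuit of polynomial depth and unknown wiring.

## 5 Analysis of token-level prediction

To isolate the role of the target, we give the student unlimited expressive power.

**Assumptions.** A *prediction learner* knows $\mu$ and works in $\nu$ rounds. In each round it chooses at most $W$ targets $\psi$ with $\|\psi\|_2\le1$. For each one it receives a function within $L^2$ distance $\tau$ of the optimal predictor $T\psi$. As in the statistical query model, the error may be adversarial. At the end it outputs a space of dimension at most $W$.

Predicting the tokens of the other view, its short substrings or the outputs of a frozen teacher takes one round. FLP takes $L$ rounds with polynomial $W$ and $1/\tau$, since it uses $T$ only through inner products between its current features.

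**A chain of parities.** Let $\mu$ be uniform, let $L\le n/2$, and let $\sigma$ be a uniformly random permutation of the positions. Put $g_t=x_{\sigma(1)}\oplus\cdots\oplus x_{\sigma(t)}$ and $\chi_t=(-1)^{g_t}$. The views share $g_t$ for a uniformly random $t\le L$. Their density with respect to $\mu\otimes\mu$ is

$$
1+\frac1L\sum_{t=1}^L\chi_t(x)\chi_t(x').
$$

Theorem 1 applies with $k=2$, $B=4$, $\gamma=1/L$ and decay $(2,(L+1)^2)$. Theorem 4 applies too, with the views as the two regions, $D=2$ and $G=(g_t,1-g_t)$. Latent prediction therefore learns $g_L$ in polynomial time.

**Theorem 5 (Targets must be renewed).** *Suppose $\ell_0=\lfloor L/(\nu+1)\rfloor\ge1$. For every prediction learner on this family, there are admissible answers under which $g_L$ has score at least $\tau^2$ with probability at most*

$$
\frac{(\nu+1)W}{\tau^2}\Big(1+\frac n{2\ell_0}\Big)^{-\ell_0}.
$$

The proof is in Appendix D.2. Take $\nu=1$ and $L=n/2$, with $n$ divisible by $4$. Constant success probability then requires $W/\tau^2=\Omega(3^{n/4})$. If instead $W$ and $1/\tau$ are polynomial in $n$, then $\ell_0$ must be bounded, so $\nu=\Omega(L)$. The number of rounds used by FLP is thus optimal up to a constant factor.

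## 6 Conclusion

Latent prediction learns circuits of arbitrary depth at polynomial cost, when their gates have bounded degree and are shared across views whose spectrum decays as $j^{-p}$ with $p>1$. The same holds for matched latents in regions of bounded dependence. The exact clustering available in the RHM is not needed. A polynomial expansion corrects all unknown gates simultaneously, and a filter keeps the few uncorrected inputs out of later training.

**Practical implications.** The proofs suggest training higher levels only on examples whose lower-level activations are typical. They also suggest measuring the decay exponent of the view operator when designing augmentations. Theorem 5 bears on the question of stacking raised in [1]: whether one module or many are used, the number of successive generations of targets may have to grow linearly with depth.

**Limitations.** Our polynomials have large degree, which diverges as $p\downarrow1$. The modules are solved spectrally, and we prove nothing about gradient training of data2vec. The latents are deterministic Boolean functions of the input, and every gate must be shared or matched. The parser example needs related pairs of sentences, and says nothing about isolated ones. Theorem 3 uses exponentially many gates, so polynomial-size circuits with $p\le1$ remain open. Theorem 5 is an oracle bound. It does not cover autoregressive models that also condition on other tokens of the target view.

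## References

[1] D. J. Korchinski, A. Favero, M. Wyart. Learn from your own latents and not from tokens: A sample-complexity theory. arXiv:2605.27734, 2026.

[2] F. Cagnetta, L. Petrini, U. M. Tomasini, A. Favero, M. Wyart. How deep neural networks learn compositional data: The random hierarchy model. *Physical Review X* 14, 2024.

[3] J.-B. Grill et al. Bootstrap your own latent. *NeurIPS*, 2020.

[4] A. Baevski et al. data2vec: A general framework for self-supervised learning in speech, vision and language. *ICML*, 2022.

[5] Y. LeCun. A path towards autonomous machine intelligence. OpenReview, 2022.

[6] A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.

[7] R. L. Rivest, R. Sloan. Learning complicated concepts reliably and usefully. *AAAI*, 1988.

[8] S. Arora, H. Khandeparkar, M. Khodak, O. Plevrakis, N. Saunshi. A theoretical analysis of contrastive unsupervised representation learning. *ICML*, 2019.

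[9] J. Z. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.

[10] R. Zhai, B. Liu, A. Risteski, Z. Kolter, P. Ravikumar. Understanding augmentation-based self-supervised representation learning via RKHS approximation and regression. *ICLR*, 2024.

[11] L. Wiskott, T. J. Sejnowski. Slow feature analysis: Unsupervised learning of invariances. *Neural Computation* 14, 2002.

[12] E. Mossel. Deep learning and hierarchical generative models. arXiv:1612.09057, 2016.

[13] Y. Ren, Y. Dandi, F. Krzakala, J. D. Lee. Provable learning of random hierarchy models and hierarchical shallow-to-deep chaining. arXiv:2601.19756, 2026.

[14] J. T. Parley, F. Cagnetta, M. Wyart. Deep networks learn to parse uniform-depth context-free languages from local statistics. arXiv:2602.06065, 2026.

[15] S. Becker, G. E. Hinton. Self-organizing neural network that discovers surfaces in random-dot stereograms. *Nature* 355, 1992.

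[16] R. Livni, S. Shalev-Shwartz, O. Shamir. An algorithm for training polynomial networks. arXiv:1304.7045, 2013.

[17] Y. Dandi, M. Vilucchio, L. Arnaboldi, H. Tabanelli, F. Krzakala. Deep learning as neural low-degree filtering. arXiv:2605.13612, 2026.

[18] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*, 1956.

[19] J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. *Journal of Computer and System Sciences* 68, 2004.

[20] A. Caponnetto, E. De Vito. Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics* 7, 2007.

[21] E. Abbe, E. Boix-Adserà, M. Brennan, G. Bresler, D. Nagaraj. The staircase property: How hierarchical structure can guide deep learning. *NeurIPS*, 2021.

[22] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.

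[23] O. Goldreich, S. Goldwasser, S. Micali. How to construct random functions. *Journal of the ACM* 33, 1986.

## A Further related work

**Layerwise methods.** Training modules on neighboring regions to agree goes back to Becker and Hinton [15]. Alternating a nonlinear expansion with a spectral projection appears in [11] and, for supervised learning, in [16, 17]. Our contribution is the guarantee at arbitrary depth.

**Controlling errors.** Restoring Boolean signals after every step is von Neumann's idea [18], and the polynomial we use for it is a standard amplifier. Abstention is used in [7] to make hierarchical learning reliable. Our first filter is a form of the outlier removal of [19]. Effective dimension under power-law decay is a standard tool in kernel regression [20].

**Lower bounds.** The chain in Section 5 is a two-view analogue of the staircase of [21]. Its analysis uses the Fourier argument of [22].

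## B Proof of recovery from related views

### B.1 Explicit algorithm

Define the following parameters in order. The constant $c=c(k,q)$ comes from Lemma 6.

$$
\alpha=\frac{p-1}2,\qquad \beta=\frac{\alpha}{2+\alpha},\qquad q=\lceil2/\beta\rceil,\qquad d=k(2q-1),
$$

$$
\theta=\frac\varepsilon{2L},\qquad M=\sqrt{3D/\gamma},\qquad R=\frac{1+1/\alpha}\theta,\qquad Z=(n+1+R)^d,
$$

$$
K=3cBM^d\big(1+\sqrt{2Z/\theta}\big),\qquad \eta=\min\Big\{\varepsilon,\frac1{2K}\Big\},\qquad \lambda=\eta^{2q},\qquad \kappa^2=\frac{2Z\lambda^{\beta-1}}\theta,
$$

$$
r=\big\lceil(4M^2R/\eta^2)^{1/\alpha}\big\rceil,\qquad N=(1+n+r)^d,\qquad \tau=N^{-p}.
$$

For fixed $p$ and $k$, all of these and their inverses are polynomially bounded in $nLBD/(\gamma\varepsilon)$. Note that $D\ge t_1=1$, $M\ge1$ and $R\ge2$.

Start with $\Phi_0=(1,x,0_r)$ and let $A_0$ contain all inputs. For $\ell=0,\dots,L-1$, draw

$$
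P_0=\Big\lceil 8\Big(\frac{ZN}{\lambda\tau}\Big)^2\log\frac{4N^2L}\delta\Big\rceil \tag{4}
$$

fresh pairs and proceed as follows.

1. Set $\Psi=\mathbf 1_{A_\ell}\Phi_\ell^{\otimes d}\in\mathbb R^N$.
2. Let $\widehat\Sigma$ be the empirical mean of $\Psi\Psi^\top$ over both views. Set $\xi=(\widehat\Sigma+\lambda I)^{-1/2}\Psi$.
3. Let $\widehat\Gamma$ be the symmetrized empirical mean of $\xi(x)\xi(x')^\top$. Let $o_1,\dots,o_N$ be its orthonormal eigenvectors, by decreasing eigenvalue. Set $\phi_j=o_j\cdot\xi$ and
$$\Phi_{\ell+1}=\big(1,\ x,\ (j^{-p/2}\phi_j)_{j\le r}\big).$$
4. Set
$$A_{\ell+1}=\Big\{x\in A_\ell:\ |\xi(x)|\le\kappa,\ \sum_{j\le N}j^{-1-\alpha}\phi_j(x)^2\le R\Big\}.$$

Below, expectations are over a fresh input or pair, with the training data held fixed.

### B.2 Proof of the recovery guarantee

**The expansion rounds every gate.**

**Lemma 6.** *Let $q\ge1$ be an integer and $d=k(2q-1)$. There is $c=c(k,q)\ge1$ with the following property. Let $\Phi$ have a coordinate equal to $1$, and let $M\ge1$ and $\eta\le1$. Suppose every $h\in\mathcal H$ has a vector $w_h$ with $|w_h|\le M$ and $|h-w_h\cdot\Phi|\le\eta$ on a set $A$. Then every $f\in\mathrm{Poly}(\mathcal H)$ has a vector $u$ with*

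$$
|u|\le cBM^d,\qquad |f-u\cdot\Phi^{\otimes d}|\le cB\eta^q\ \text{ on }A .
$$

*Proof.* Let

$$
\rho(t)=\frac{\int_0^t(s(1-s))^{q-1}ds}{\int_0^1(s(1-s))^{q-1}ds}.
$$

This polynomial has degree $2q-1$ and fixes $0$ and $1$. Its derivative vanishes to order $q-1$ at both points. Hence there is $c_0=c_0(q)$ such that $|\rho(t)-b|\le c_0|t-b|^q$ whenever $b\in\{0,1\}$ and $|t-b|\le1$.

Replace each factor $h$ in $f$ by $\rho(w_h\cdot\Phi)$. On $A$, a product of at most $k$ factors changes by at most $kc_0(1+c_0)^k\eta^q$.

Each new product is a combination of products of at most $d$ linear forms $w_h\cdot\Phi$, with total coefficient mass bounded in terms of $k$ and $q$. After padding with the constant coordinate, each of these is the inner product of $\Phi^{\otimes d}$ with a tensor of norm at most $M^d$. Summing with the coefficients of $f$ gives both bounds. ∎

**Whitening finds the rounded gate.**

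**Lemma 7.** *In the setting of Lemma 6, let $\Psi=\mathbf 1_A\Phi^{\otimes d}$, $\Sigma=\mathbb E\Psi\Psi^\top$ and $\lambda=\eta^{2q}$. Let $\widehat\Sigma\succeq0$ satisfy $\|\widehat\Sigma-\Sigma\|\le\lambda/2$, and put $\xi=(\widehat\Sigma+\lambda I)^{-1/2}\Psi$ and $\Delta=3cBM^d\eta^q$.*

*(a) We have $\mathbb E\xi\xi^\top\preceq I$. Thus $X:u\mapsto u\cdot\xi$ is a contraction into $L^2$, and $|\mathbb E[f\xi]|\le\|f\mathbf 1_A\|_2$ for every $f$.*

*(b) Every $f\in\mathrm{Poly}(\mathcal H)$ has a vector $a$ with $|f-a\cdot\xi|\le\Delta$ on $A$ and $|a-\mathbb E[f\xi]|\le\Delta$. Consequently,*

$$
\big|f(x)-\mathbb E[f\xi]\cdot\xi(x)\big|\le\Delta\,(1+|\xi(x)|)\qquad\text{for }x\in A. \tag{5}
$$

*(c) We have $\lambda\,\mathbb E|\xi|^2\le2\sum_{i}\min(\lambda,\Sigma_{ii})$.*

*Proof.* Part (a) follows from $\Sigma\preceq\widehat\Sigma+\lambda I$ and $\mathbb E[f\xi]=X^*(f\mathbf 1_A)$.

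For (b), take $u$ from Lemma 6 and set $a=(\widehat\Sigma+\lambda I)^{1/2}u$. Then $a\cdot\xi=u\cdot\Psi$, which gives the first bound. Moreover,

$$
a-\mathbb E[f\xi]=(\widehat\Sigma+\lambda I)^{-1/2}(\widehat\Sigma-\Sigma+\lambda I)u-\mathbb E[(f-u\cdot\Psi)\xi].
$$

The first term has norm at most $2\sqrt\lambda\,|u|\le2cBM^d\eta^q$. By (a), the second has norm at most $cB\eta^q$.

For (c), use $\widehat\Sigma+\lambda I\succeq\Sigma+\frac\lambda2I$ to get $\mathbb E|\xi|^2\le\operatorname{tr}F(\Sigma)$, where $F(t)=t/(t+\lambda/2)$. Since $F$ is concave, Jensen's inequality in an eigenbasis of $\Sigma$ gives $F(\Sigma)_{ii}\le F(\Sigma_{ii})\le\min(1,2\Sigma_{ii}/\lambda)$. ∎

**The effective dimension does not depend on the width.** Give weight $\omega=1$ to the constant and token coordinates of $\Phi_\ell$, and weight $\omega=j^\alpha$ to its $j$-th learned coordinate.

**Lemma 8.** *In the setting of Lemma 7 with $\Phi=\Phi_\ell$, suppose $\sum_i\omega_i\Phi_i^2\le n+1+R$ on $A$. Then $\mathbb E|\xi|^2\le2Z\lambda^{\beta-1}$.*

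*Proof.* Index the coordinates of $\Psi$ by $\mathbf i=(i_1,\dots,i_d)$, and let $\omega_{\mathbf i}=\omega_{i_1}\cdots\omega_{i_d}$. Then

$$
\sum_{\mathbf i}\omega_{\mathbf i}\Sigma_{\mathbf{ii}}\le Z,\qquad
\sum_{\mathbf i}\omega_{\mathbf i}^{-2/\alpha}\le\Big(n+1+\sum_{j\ge1}j^{-2}\Big)^d\le Z .
$$

Since $(1-\beta)/\beta=2/\alpha$, Hölder's inequality gives

$$
\sum_{\mathbf i}\min(\lambda,\Sigma_{\mathbf{ii}})
\le\lambda^\beta\sum_{\mathbf i}\Sigma_{\mathbf{ii}}^{1-\beta}
\le\lambda^\beta\Big(\sum_{\mathbf i}\omega_{\mathbf i}\Sigma_{\mathbf{ii}}\Big)^{1-\beta}\Big(\sum_{\mathbf i}\omega_{\mathbf i}^{-2/\alpha}\Big)^{\beta}
\le Z\lambda^\beta .
$$

Now apply Lemma 7(c). ∎

**Shared gates concentrate on the leading directions.**

**Lemma 9.** *Suppose the views have decay $(p,D)$ and $\mathbb E\xi\xi^\top\preceq I$. Let $\Gamma=\mathbb E[\xi(x)\xi(x')^\top]$, and suppose $\|\widehat\Gamma-\Gamma\|\le N^{-p}$. If $g$ is $\gamma$-shared and $b_j=o_j\cdot\mathbb E[g\xi]$, then $\sum_{j\le N}j^pb_j^2\le3D/\gamma$.*

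*Proof.* We have $\Gamma=X^*TX$ with $X$ a contraction, so the $j$-th eigenvalue of $\Gamma$ is at most $Dj^{-p}$. By Weyl's inequality, that of $\widehat\Gamma$ is at most $Dj^{-p}+N^{-p}$.

Put $b=\mathbb E[g\xi]$. Applying (1) to the functions $u\cdot\xi$ gives the first inequality in

$$
\gamma\,bb^\top\preceq\Gamma\preceq\widehat\Gamma+N^{-p}I\preceq\Lambda:=\sum_{j\le N}3Dj^{-p}\,o_jo_j^\top .
$$

Evaluating both ends at the vector $\Lambda^{-1}b$ yields $\gamma(b^\top\Lambda^{-1}b)^2\le b^\top\Lambda^{-1}b$. Hence $b^\top\Lambda^{-1}b\le1/\gamma$, which is the claim. ∎

**Proof of Theorem 1.** We show by induction that, except with probability $\ell\delta/L$:

- (i) $\mu(A_\ell)\ge1-2\ell\theta$;
- (ii) $\sum_i\omega_i\Phi_{\ell,i}^2\le n+1+R$ on $A_\ell$;
- (iii) every $h\in\mathcal H_\ell$ has a vector $w_h$ with $|w_h|\le M$ and $|h-w_h\cdot\Phi_\ell|\le\eta$ on $A_\ell$.

All three hold for $\ell=0$. Assume them at level $\ell$, and condition on the earlier batches.

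*Sampling.* By (ii), $|\Psi|^2\le Z$ everywhere. Consider the empirical versions of $\mathbb E\Psi\Psi^\top$ and $\mathbb E\Psi(x)\Psi(x')^\top$. By Hoeffding's inequality and (4), all $2N^2$ entries are accurate to $\lambda\tau/(2N)$, except with probability $\delta/L$. Both matrices are then accurate to $\lambda\tau/2$ in operator norm. Whitening multiplies this error by at most $1/\lambda$, so

$$
\|\widehat\Sigma-\Sigma\|\le\lambda/2,\qquad\|\widehat\Gamma-\Gamma\|\le\tau .
$$

Lemmas 7–9 therefore apply. The rest of the step is deterministic, so no union bound over gates is needed.

*Property (i).* By Lemma 8 and Markov's inequality, the condition $|\xi|\le\kappa$ removes mass at most $\theta$. By Lemma 7(a), $\mathbb E\phi_j^2\le1$, so $\mathbb E\sum_jj^{-1-\alpha}\phi_j^2\le1+1/\alpha$. The second condition thus also removes mass at most $\theta$.

*Property (ii).* The constant and the tokens contribute at most $n+1$. Since $p=1+2\alpha$, the learned coordinates contribute $\sum_{j\le r}j^{\alpha-p}\phi_j^2=\sum_{j\le r}j^{-1-\alpha}\phi_j^2\le R$ on $A_{\ell+1}$.

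*Property (iii).* Tokens are represented exactly. Let $g$ be a $\gamma$-shared gate over $\mathcal H_\ell$, with $b_j$ as in Lemma 9. On $A_{\ell+1}$, inequality (5) and $q\beta\ge2$ give

$$
\Big|g-\sum_{j\le N}b_j\phi_j\Big|\le\Delta(1+\kappa)=3cBM^d\Big(\eta^q+\sqrt{2Z/\theta}\;\eta^{q\beta}\Big)\le K\eta^2\le\frac\eta2 .
$$

On the same set, Cauchy–Schwarz and Lemma 9 give

$$
\Big|\sum_{j>r}b_j\phi_j\Big|\le M\Big(\sum_{j>r}j^{-p}\phi_j^2\Big)^{1/2}\le M\sqrt{R\,r^{-\alpha}}\le\frac\eta2 .
$$

Let $w_g$ have entries $j^{p/2}b_j$ on the learned coordinates and $0$ elsewhere. Then $|w_g|\le M$, and $|g-w_g\cdot\Phi_{\ell+1}|\le\eta$ on $A_{\ell+1}$.

This completes the induction. At $\ell=L$ we have $2L\theta=\varepsilon$ and $\eta\le\varepsilon$. The algorithm uses $LP_0$ pairs and manipulates $N\times N$ matrices, which gives the stated costs. ∎

### B.3 Proof of Corollary 2

The views are independent and identically distributed given $z=(i,c_i(x))$. Their operator is $T=\sum_i\pi_iE_i$, where $E_i=\mathbb E[\,\cdot\mid c_i]$ is an orthogonal projection of rank at most $v$.

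If $g$ is a Boolean function of $c_i$, then $E_ig=g$ and $\|g\|_2\le1$. So $\langle f,Tf\rangle\ge\pi_i\|E_if\|_2^2\ge\pi_i\langle f,g\rangle^2$, and $g$ is $\pi_i$-shared.

The first $i$ terms of $T$ have total rank at most $vi$. The remaining terms have total trace at most $vD_0i^{1-p}/(p-1)$. Weyl's inequality gives $t_{2vi}\le D_0i^{-p}/(p-1)$. For $j\ge2v$, apply this with $i=\lfloor j/(2v)\rfloor\ge j/(4v)$. For $j<2v$, use $t_j\le1$. In both cases $t_j\le Dj^{-p}$. ∎

## C Proof of recovery from masked regions

### C.1 Explicit algorithm

Set $q=3$, $d=5k$ and $c=c(k,3)$, and define

$$
r=\lceil16D/\gamma^2\rceil,\qquad N=(1+n+Jr)^d,\qquad K=\frac{22c\sqrt v\,BDJL}{\gamma},\qquad \eta=\frac\varepsilon{K^2N},
$$

$$
\theta=\tau=\eta^3,\qquad\lambda=\eta^6,\qquad\kappa=\sqrt{N/\theta},\qquad Z=(1+n+J\kappa^2)^d .
$$

Each region $V$ has features $\phi_\ell^V\in\mathbb R^r$, initially zero, and a trusted set $A^V_\ell$, initially everything. Its encoder is $\Phi^V_\ell=(1,x_V,(\phi^U_\ell)_{U\subseteq V})$, padded with zeros to dimension $1+n+Jr$. At each level, draw a fresh batch of size (4), with $\delta$ replaced by $\delta/J$, and proceed as follows.

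1. For each region, expand and whiten as in Appendix B.1 to obtain $\xi^V$.
2. For each pair $(V,V')$, compute a singular value decomposition of the empirical mean $\widehat\Gamma$ of $\xi^V(\xi^{V'})^\top$. Let $\phi_{\ell+1}^V$ be the coordinates of $\xi^V$ along the top $r$ left singular vectors. Define $\phi^{V'}_{\ell+1}$ from the right singular vectors in the same way.
3. Set $A^V_{\ell+1}=A^V_\ell\cap\bigcap_{U\subseteq V}\{|\xi^U|\le\kappa\}$.

Return the encoders $\Phi^V_L$ and the set $A=\bigcap_VA^V_L$. By induction, $\Phi_\ell^V$ and $A^V_\ell$ depend only on $x_V$, and $A^V_\ell\subseteq A^U_\ell$ whenever $U\subseteq V$.

### C.2 Proof of Theorem 4

The induction hypothesis has two parts. First, the filters before level $\ell$ have removed total mass at most $J\ell\theta$. Second, every $h\in\mathcal H_\ell(V)$ has a vector $w_h$ with $|w_h|\le1$ and $|h-w_h\cdot\Phi^V_\ell|\le\eta$ on $A^V_\ell$. Both hold for $\ell=0$.

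**Sampling and filtering.** The filters ensure that each expanded vector has squared norm at most $Z$. As in Appendix B.2, except with probability $\delta/L$, we have $\|\widehat\Sigma-\Sigma\|\le\lambda/2$ for all regions and $\|\widehat\Gamma-\Gamma\|\le\tau$ for all pairs. Here $\Gamma=\mathbb E[\xi^V(\xi^{V'})^\top]$.

Lemma 7 applies with $M=1$ and $\Delta=3cB\eta^3$. Since $\mathbb E|\xi^V|^2\le N$, each of the $J$ new filters removes mass at most $\theta$.

**The discarded singular values are small.** Fix a pair of regions, and use primes for objects attached to $V'$. Let $Tf=\mathbb E[f(x_{V'})\mid x_V]$.

The kernel of $T$ with respect to the product of the marginals is the density ratio in (2). This ratio lies in $[0,D]$ and has mean $1$. Therefore $\|Tf\|_2\le D\,\mathbb E|f|$, and the squared Hilbert–Schmidt norm of $T$ is at most $D$.

Since $\Gamma=X^*TX'$ and all three factors are contractions, $\|\Gamma\|\le1$ and $\|\Gamma\|_F^2\le D$. Every singular value of $\widehat\Gamma$ after the $r$-th is thus at most $\sqrt{D/r}+\tau\le\gamma/2$.

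**Matched latents span almost invariant subspaces.** Let $G,G'$ be matched vectors of gates over $\mathcal H_\ell(V)$ and $\mathcal H_\ell(V')$. Define the matrices $Y=\mathbb E[\xi G]$ and $Y'=\mathbb E[\xi'G']$. By Lemma 7(a), their columns have norm at most $1$.

Take an entry $g'$ of $G'$. Let $b'=\mathbb E[g'\xi']$, and let $a'$ be the vector from Lemma 7(b). The residual $f'=g'-a'\cdot\xi'$ is at most $\Delta$ in absolute value on $A^{V'}_\ell$. Elsewhere it is at most $1$, because $\xi'$ vanishes there. Hence $\mathbb E|f'|\le\Delta+JL\theta$, and

$$
\big|\mathbb E[\xi g']-\Gamma a'\big|=\big|\mathbb E[\xi\,Tf']\big|\le D(\Delta+JL\theta).
$$

Also $|\widehat\Gamma b'-\Gamma a'|\le\tau+\Delta$. By (3), $\mathbb E[\xi G']=YQ$. Collecting the at most $v$ columns gives

$$
\|\widehat\Gamma Y'-YQ\|_F\le e:=8c\sqrt v\,BDJL\,\eta^3 .
$$

Exchanging the two regions gives $\|\widehat\Gamma^\top Y-Y'Q'\|_F\le e$.

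Let $\Pi_\perp$ and $\Pi'_\perp$ project onto the discarded left and right singular vectors. Then $\Pi_\perp\widehat\Gamma=\Pi_\perp\widehat\Gamma\Pi'_\perp$, and this matrix has norm at most $\gamma/2$. Put $s=\|\Pi_\perp Y\|_F$ and $s'=\|\Pi'_\perp Y'\|_F$. We obtain

$$
\gamma s\le\|\Pi_\perp YQ\|_F\le\tfrac\gamma2s'+e,\qquad\text{and likewise}\qquad\gamma s'\le\tfrac\gamma2s+e .
$$

It follows that $\max(s,s')\le2e/\gamma$.

**Closing the induction.** Let $g$ be an entry of $G$, and let $b=\mathbb E[g\xi]$. The function $(b-\Pi_\perp b)\cdot\xi$ is a linear form in $\phi^V_{\ell+1}$ with coefficient norm at most $1$. By (5) and $\kappa\ge1$, its distance from $g$ at any point of $A^V_{\ell+1}$ is at most

$$
\Delta(1+\kappa)+\frac{2e\kappa}\gamma\le K\eta^3\kappa=K\sqrt N\,\eta^{3/2}\le\eta .
$$

The same form is available in every region containing $V$, and the trusted set of such a region lies inside $A^V_{\ell+1}$. The argument for $G'$ is symmetric, and tokens are represented exactly. This proves the hypothesis at level $\ell+1$.

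Finally, $JL\theta\le\varepsilon$ and $\eta\le\varepsilon$, and all parameters are polynomial for fixed $k$. ∎

## D Proofs of the lower bounds

### D.1 Proof of Theorem 3

**The distribution.** Write $x=(y,b)$, uniform on $\{0,1\}^{n-1}\times\{0,1\}$. Let $F$ be a uniformly random Boolean function of $y$, and put $g=b\oplus F(y)$. For $t=0,\dots,n-1$, the views share the concept $c_t=(y_1,\dots,y_t,g)$ with probability $2^{-t-1}$. With the remaining probability they are independent.

**Decay.** The projections $E_t=\mathbb E[\,\cdot\mid c_t]$ are nested and have rank $2^{t+1}$. Let $E_{-1}$ project onto the constants. On the range of $E_t-E_{t-1}$, the operator $T$ has eigenvalue $\sum_{s=t}^{n-1}2^{-s-1}\le2^{-t}$. These eigenvalues occupy the indices $2^t<j\le2^{t+1}$. Hence $t_j\le2/j$.

**The circuit.** For $a\in\{0,1\}^t$, let $C_a$ be the indicator that $y$ begins with $a$, and let $G_a=C_a\,g$. If $h$ is either of these functions, it lies in the range of $E_t$ and has $0<\|h\|_2^2\le2^{-t}$. So

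$$
\langle f,Tf\rangle\ge2^{-t-1}\frac{\langle f,h\rangle^2}{\|h\|_2^2}\ge\tfrac12\langle f,h\rangle^2 ,
$$

and $h$ is $\frac12$-shared.

The identities $C_{a1}=C_ay_{t+1}$ and $C_{a0}=C_a-C_ay_{t+1}$ show that $C_a\in\mathcal H_t$ for every prefix $a$ of length $t\ge1$. For a prefix of length $n-1$, the function $G_a$ equals $C_ab$ or $C_a-C_ab$, so it lies in $\mathcal H_n$. Finally, $G_a=G_{a0}+G_{a1}$. After $n-1$ further levels, $g=G_\varnothing\in\mathcal H_{2n-1}$.

**The bound.** The probability of a pair depends on $F$ only through $F(y)$ and $F(y')$. Condition on the sample, on the learner's coins, and on the values of $F$ at the at most $2P$ observed points $y$. The output space is then fixed, and the remaining values of $F$ are independent and uniform.

Let $e_y$ equal $2^{(n-1)/2}(-1)^b$ on the two inputs with first part $y$, and $0$ elsewhere. These functions are orthonormal, and

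$$
(-1)^g=2^{-(n-1)/2}\sum_y(-1)^{F(y)}e_y .
$$

In the conditional expectation of the score, every cross term involving an unobserved $y$ vanishes. The observed part contributes at most $2P\cdot2^{-(n-1)}$. The unobserved part contributes at most $2^{-(n-1)}\sum_y\|\Pi_{\mathcal W}e_y\|_2^2\le W2^{-(n-1)}$. Since $n-1=(L-1)/2$, the theorem follows. ∎

### D.2 Proof of Theorem 5

Consider an ideal run in which each target $\psi$ of round $i$ is answered by

$$
T_i\psi=\mathbb E\psi+\frac1L\sum_{t\le i\ell_0}\langle\psi,\chi_t\rangle\chi_t .
$$

Regard an orthonormal basis of the output space as the targets of an extra round $\nu+1$. In this run, the targets of round $i\le\nu+1$ depend only on the learner's coins and on $\sigma(1),\dots,\sigma(a)$, where $a=(i-1)\ell_0$.

Condition on these, and let $i\ell_0\le t\le L$. The character $\chi_t$ is uniform among $\binom{n-a}{t-a}$ distinct characters. We have $\ell_0\le t-a\le(n-a)/2$ and $n-a\ge n/2+\ell_0$. Therefore

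$$
\binom{n-a}{t-a}\ge\binom{n-a}{\ell_0}\ge\Big(1+\frac n{2\ell_0}\Big)^{\ell_0}=:S .
$$

Parseval's identity gives $\mathbb E\langle\psi,\chi_t\rangle^2\le1/S$ for each target $\psi$ of round $i$.

For $i\le\nu$, it follows that $\mathbb E\|T\psi-T_i\psi\|_2^2\le1/S$. By Markov's inequality and a union bound, some ideal answer is inadmissible with probability at most $\nu W/(\tau^2S)$.

For $i=\nu+1$ and $t=L$, it follows that the expected score of $g_L$ is at most $W/S$. The score therefore reaches $\tau^2$ with probability at most $W/(\tau^2S)$.

Let the actual answer be the ideal one whenever that is admissible, and $T\psi$ otherwise. The actual and ideal runs coincide unless some ideal answer is inadmissible. Adding the two probabilities proves the theorem. ∎
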